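# POSITIVE DEFINITE MATRICES FOR WHICH THE OUTCOME OF THE FG-ALGORITHM IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

*ABSTRACT*

The FG-algorithm of Flury and Gautschi uses plane rotations to reduce a measure $\Phi$ of the deviation of $k$ positive definite $p\times p$ matrices from diagonality. We consider it in exact arithmetic, with the pairs taken in row order and without an outer stopping rule. For any given inner tolerance we construct a fixed set of matrices on which it simulates a universal counter machine. The matrices have algebraic entries and condition numbers as close to 1 as desired; $k$ and $p$ are large constants. The input of the machine is encoded in a rational initial approximation.

If the machine does not halt, $\Phi$ decreases to $\Phi(I_p)$ and the orthogonal iterates fail to converge. If it halts, $\Phi$ eventually falls below $\Phi(I_p)$ by at least a fixed amount. Both outcomes occur on open sets of initial approximations. Hence the limit of $\Phi$ cannot be computed to a certain fixed accuracy, and the number of sweeps needed to reach that accuracy has no computable bound. The same results hold for the cyclic Jacobi method for least squares joint diagonalization.

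**Keywords**: simultaneous diagonalization, common principal components, Jacobi rotations, undecidability

## 1. THE PROBLEM

For a single symmetric matrix, the row-cyclic Jacobi method with angles in $[-\pi/4,\pi/4]$ always drives the off-diagonal elements to zero (Forsythe and Henrici 1960). For several positive definite symmetric (p.d.s.) $p\times p$ matrices $A_1,\ldots,A_k$, Flury and Gautschi (1984) proposed to minimize

$$\Phi(B)=\prod_{i=1}^k |\operatorname{diag}B^TA_iB|\,/\,|A_i| \tag{1.1}$$

over orthogonal $B$ by a similar method, the FG-algorithm. We take all their weights equal to 1.

The algorithm works on two columns $b_l,b_j$ of $B$ at a time. Let $T_i=(b_l,b_j)^TA_i(b_l,b_j)$ have diagonal elements $\delta_{i1},\delta_{i2}$, and put

$$T=\begin{pmatrix}t_{11}&t_{12}\\ t_{12}&t_{22}\end{pmatrix}=\sum_{i=1}^k\frac{\delta_{i1}-\delta_{i2}}{\delta_{i1}\delta_{i2}}\,T_i . \tag{1.2}$$

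Either $T=0$, and nothing is done, or $t_{11}>t_{22}$. In the second case a *G-step* rotates the pair onto the eigenvectors of $T$, so that $b_l$ becomes $b_l\cos\alpha+b_j\sin\alpha$ with

$$\tan2\alpha=2t_{12}/(t_{11}-t_{22}),\qquad|\alpha|<\pi/4 . \tag{1.3}$$

G-steps are repeated until one of them changes the pair by less than $\varepsilon_G$. For $\varepsilon_G=0$ we take the limit of the G-steps; any accumulation point would do. A *sweep* treats the pairs in the order $(1,2),(1,3),\ldots,(p-1,p)$. We write $B^{(f)}$ for the matrix after $f$ sweeps, in exact arithmetic.

The descent argument of Flury and Gautschi (1984, Section 3.2) has the following quantitative form.

**Lemma 1**: *A G-step lowers $\log\Phi$ by at least $(t_{11}-t_{22})\sin^2\alpha$.*

**Proof**: The step adds some $\Delta_i$ to $\delta_{i1}$ and subtracts it from $\delta_{i2}$. By concavity, $\log\Phi$ falls by at least $\sum_i\Delta_i(1/\delta_{i2}-1/\delta_{i1})$. If $\lambda_1\ge\lambda_2$ are the eigenvalues of $T$, this sum is $\lambda_1-t_{11}=(\lambda_1-\lambda_2)\sin^2\alpha$, and $\lambda_1-\lambda_2\ge t_{11}-t_{22}$. This proves the lemma.

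Thus $\Phi_\infty=\lim\Phi(B^{(f)})$ always exists. It is natural to ask for a bound on the number of sweeps needed to approach $\Phi_\infty$, at least for well conditioned matrices. We show that no computable bound exists.

A *two-counter program* is a finite program that can increment, decrement and test for zero two nonnegative integer counters. On input $n$ the counters start at $(n,0)$.

**Theorem**: *Let a two-counter program, a number $d_0>1$ and a tolerance $\varepsilon_G\ge0$ be given. There are p.d.s. matrices $A_1,\ldots,A_k$ with algebraic entries and condition numbers below $d_0$, a constant $c_0>0$, and a computable sequence of rational orthogonal matrices $B_n$, such that the following holds for all orthogonal $B^{(0)}$ in a neighborhood of $B_n$.*

*(a) If the program does not halt on input $n$, then $\Phi_\infty=\Phi(I_p)$, and $B^{(f)}$ does not converge, even up to the order and signs of its columns.*

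*(b) If it halts after $N$ steps, then $\Phi(B^{(f)})>\Phi(I_p)-c_0/2$ for $f\le N$, but $\Phi_\infty\le\Phi(I_p)-c_0$.*

*The same statement holds if $\Phi$ is replaced by the sum of squares of the off-diagonal elements of the $B^TA_iB$, and each pair is rotated by an angle in $[-\pi/4,\pi/4]$ that minimizes this sum.*

The last method is the cyclic Jacobi method of Cardoso and Souloumiac (1996).

**Corollary**: *For each of these methods there are fixed matrices as above and a constant $c_0>0$ such that no algorithm, given a rational orthogonal $B^{(0)}$, can always compute $\Phi_\infty$ with error less than $c_0/2$. Nor can an algorithm always find an $f$ with $\Phi(B^{(f)})\le\Phi_\infty+c_0/2$.*

**Proof**: Take a two-counter program whose halting problem is undecidable (Minsky 1967, Chapter 14). An algorithm of the first kind would distinguish (a) from (b). One of the second kind would return $f>N$ in case (b), so that running the program for $f$ steps would decide whether it halts.

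Flury and Gautschi (1984, Section 2) describe the sequence $B^{(f)}$ as convergent. Part (a) shows that this needs a further hypothesis. For the least squares criterion, Li, Usevich and Comon (2018) prove convergence after changing the order of the pairs or adding a proximal term. Usevich, Li and Comon (2020) note that no proof is available for the purely cyclic order, and part (a) gives a counterexample for that order.

For other objective functions, Powell (1973) made coordinate descent cycle, and Du et al. (2017) made gradient descent spend a time exponential in the dimension near saddle points. Here the dimension and the objective function are fixed, and the delay exceeds every computable bound.

Storing counters in the durations of successive phases is an idea from the theory of hybrid systems (Asarin, Maler and Pnueli 1995; Henzinger et al. 1998). The competition between error terms used below resembles replicator dynamics and multiplicative weights, for which noncomputability results are due to Andrade, Frongillo and Piliouras (2022) and Hirota (2026). We do not use their theorems. Our main task is to produce such a competition inside the FG-algorithm.

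## 2. THE MATRICES

The construction has two levels.

- On the outer level, finitely many *runners* take part in a race. Their speeds depend on who leads, and the succession of leaders carries out the program.
- On the inner level, each runner is a small error in one column of $B$, and the largest error leads. Since (1.3) is unaffected by the size of $T$, the leader determines the position of $B$ in certain planes, called *dials*, however small the errors have become. The dials in turn determine how fast each error decays.

One further error, the *trigger*, grows once the program has halted.

### The race

By inserting states, and letting each state record the result of the last test, we put the program into the following form. The initial state $q_0$ is not a halting state. Each non-halting state $q$ has a tested counter $j(q)\in\{1,2\}$, increments $\iota_1,\iota_2\in\{-1,0,1\}$, and successors $q^0\ne q^1$. A step moves to $q^0$ if the tested counter is zero and to $q^1$ otherwise, and then adds the increments. The counters never become negative.

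The set $H$ of runners consists of four *data runners* $D_i$ and of the *control runners* $(i,j,q)$. Here $i$ is taken modulo 4, $j\in\{1,2,3\}$, and $q$ is a state. The control runners with first index $i$ form *layer* $i$. A control runner is *halting* if its state is.

We define integers $U_{ba}$, the rate at which $b$ is to fall behind while $a$ leads. Put $K=2000$. For a non-halting state $q$, put $K_j=4^{-\iota_j}K$ for $j=1,2$, and $K_3=K$. All rates not listed are zero; in particular $U_{aa}=0$.

*Leader $D_i$*: Layer $i$ has rate $1$, and layer $i+1$ has rate $-1$.

*Halting leader*: Every other runner has rate $1$.

*Non-halting leader $(i,j,q)$*:

- $D_i$ has rate $-1$, and $D_{i-1}$ has rate $K_j$.
- If $j<3$, then $(i+1,j+1,q)$ has rate 1, and the rest of layer $i+1$ has rate 6.
- If $j=j(q)$, then $(i+4-j,1,q^1)$ has rate 2.
- If $j=3$, then $D_{i+1}$ and $D_{i+2}$ have rates $K-K_1$ and $K-K_2$. The runners $(i+1,1,q^0)$ and $(i+1,1,q^1)$ have rates 3 and 0, and the rest of layer $i+1$ has rate 6.

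Thus $|U_{ba}|\le4K$. We write $a\to b$ if $U_{ba}=-1$ and $U_{ab}\ge1$. Every non-halting runner $a$ of layer $i$ satisfies $a\to D_i$, and $D_i\to b$ for every $b$ in layer $i+1$.

### The matrices $A_i$

Let $z$ denote the trigger, and put $H^+=H\cup\{z\}$. Split $\mathbb R^p$, with $p=3|H|+5$, into the following coordinate *blocks*, in this order:

- one axis $e_a$ for each $a\in H^+$;
- two further axes, each a block, which span a plane $V$;
- one plane $P_r$, called dial $r$, for each $r\in H\cup\{0\}$.

Every runner is *attached* to all dials. The trigger is attached to dial 0 only. Let $\psi=\arcsin(1/10)$. Define the target angle $\theta^a_r$ to be $\psi$ if $r=a$, or if $r=0$ and $a$ is a halting runner or the trigger. Otherwise let $\theta^a_r=0$. Let $d_{ar}$ be the unit vector of $P_r$ with polar angle $\theta^a_r$.

For $a\in H^+$, let $\mathcal W_a$ consist of the vectors

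$$\sqrt{\gamma_a}\,(1,1)^T\in V\qquad\text{and}\qquad\sqrt{\varepsilon_a}\,(\kappa_{ar}+d_{ar})\quad(r\text{ attached to }a). \tag{2.1}$$

The parameters $\gamma_a,\varepsilon_a>0$ and $\kappa_{ar}\in V$ will be chosen in Section 3.3, with $\gamma_a$ near $1/3$ and $\varepsilon_a$ small. Put $\Gamma_a=\sum_{w\in\mathcal W_a}ww^T$. We may assume that all $w$ have length at most 1, and that

$$2e^T\Gamma_ae\le3/4 \tag{2.2}$$

whenever $e$ is a unit vector on an axis of $V$ or in a dial.

Choose a small rational $\sigma>0$ and put $\tau=\sigma/\sqrt{1+\sigma}$. The matrices $A_i$ are

$$I_p+\sigma\Pi\qquad(\Pi\text{ the orthogonal projector onto a block}), \tag{2.3}$$

$$I_p+\tau(e_aw^T+we_a^T)\qquad(a\in H^+,\ w\in\mathcal W_a). \tag{2.4}$$

They are p.d.s., with condition numbers at most $(1+\sigma)/(1-\sigma)<d_0$.

## 3. ONE SWEEP OF THE FG-ALGORITHM

Let $R_\theta$ rotate each $P_r$ by an angle $\theta_r$ and fix the other blocks. In the basis $R_\theta$ the matrices (2.3) are diagonal, and the matrices (2.4) have unit diagonal. Hence $\Phi(R_\theta)=\Phi(I_p)$ for all $\theta$.

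Near this torus we use the coordinates

$$B=\exp(X)R_\theta ,$$

where $X$ is skew-symmetric with zero diagonal blocks. Let $x_a$ be the part of $Xe_a$ in $V$ and in the dials attached to $a$. The entries of $X$ not determined by the $x_a$ will be called the *rest* of $X$.

Constants in terms $O(\varepsilon^j)$ are independent of $\varepsilon$. All other constants may depend on the matrices and on $\varepsilon_G$, but not on $\theta$, the input or the sweep.

### 3.1 Rotations between blocks

Let $e$ be a column of $R_\theta$ in $V$ or in a dial attached to $a$. Consider the assignment

$$e^Tx\ \leftarrow\ e^T\Gamma_ax+(e^T\Gamma_ae)\,e^Tx , \tag{3.1}$$

which changes one coordinate of $x$. If $\varepsilon_G>0$, we apply it once. If $\varepsilon_G=0$, we give the coordinate the value fixed by (3.1), which exists by (2.2). Doing this for all these columns in order defines a linear map $M_a(\theta)$.

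**Lemma 2**: *If $\|X\|$ is small enough, a sweep replaces $x_a$ by $M_a(\theta)x_a+O(\|X\|^2)$, and the rest of $X$ by $O(\|X\|^2)$. The new $x_a$ are in place, up to $O(\|X\|^2)$, before any pair within a dial is treated.*

**Proof**: A rotation within a dial changes only $\theta_r$. Consider therefore a pair whose columns $e',e$ in $R_\theta$ lie in different blocks, and put $x=e^TXe'$. Rotation by an angle $\alpha=O(\|X\|)$ adds $\alpha$ to $x$. All other changes of $(X,\theta)$ are $O(\|X\|^2)$.

The two matrices (2.3) belonging to the blocks of $e'$ and $e$ have coefficients $\pm\sigma/(1+\sigma)$ in (1.2), and off-diagonal elements $\mp\sigma x$, up to $O(\|X\|^2)$. They contribute $2\tau^2$ to $t_{11}-t_{22}$ and $-2\tau^2x$ to $t_{12}$. All other coefficients are $O(\|X\|)$. Hence

$$t_{11}-t_{22}=2\tau^2+O(\|X\|^2), \tag{3.2}$$

and another matrix contributes to $t_{12}$ in first order only if $e^TA_ie'\ne0$. If there is no such matrix, then $\alpha=-x+O(\|X\|^2)$.

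Otherwise $e'=e_a$ for some $a$, and the matrices in question are those of (2.4) with $w\in\mathcal W_a$. Up to $O(\|X\|^2)$ they have

$$\delta_{i1}=1+2\tau w^Tx_a,\qquad\delta_{i2}=1-2\tau(w^Te)x,$$

and their off-diagonal element is $\tau w^Te+O(\|X\|)$. Thus

$$\alpha=-x+e^T\Gamma_ax_a+(e^T\Gamma_ae)x+O(\|X\|^2),$$

which is (3.1).

If $\varepsilon_G>0$, this small G-step is the only one. If $\varepsilon_G=0$, the linear part of the step is a contraction in $x$ by (2.2). The iterates therefore stay $O(\|X\|)$ and accumulate within $O(\|X\|^2)$ of its fixed point.

In row order, the rows of $H^+$ and $V$ precede those of the dials. Also, the four pairs joining two dials are treated after the first dial has been turned and before the second is turned. The coordinates between any two blocks are thus treated in one frame, up to $O(\|X\|^2)$, and the lemma follows.

### 3.2 Rotations within a dial

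Fix a dial $r$. For $a$ attached to it, let $y_a$ be the $P_r$-component of $M_a(\theta)x_a$, and put $\omega_a=\varepsilon_a|y_a|^2$.

**Lemma 3**: *Let $\mathcal A$ be a nonempty set of indices for which $y_a\neq0$ makes an angle of at most $\psi/100$ with $d_{ar}$. For $a\in\mathcal A$, let $\varphi_a$ be the polar angle of the bisector of these two vectors. Put*

$$\omega=\sum_{a\in\mathcal A}\omega_a,\qquad\zeta=\Big(\sum_{a\notin\mathcal A}\omega_a+\|X\|^3\Big)\Big/\omega .$$

*If $|\theta_r|\le3\psi/2$ and $\zeta$ is small enough, the sweep replaces $\theta_r$ by $\sum_{\mathcal A}\pi_a\varphi_a+O(\zeta)$, where $\sum_{\mathcal A}\pi_a=1$ and $\omega_a/(2\omega)\le\pi_a\le2\omega_a/\omega$.*

**Proof**: Express the $T_i$ in the image under $\exp(X)$ of the standard basis of $P_r$, using the current $X$. Represent the traceless part of a symmetric matrix $(u_{lj})$ by the complex number $(u_{11}-u_{22})/2+\mathrm iu_{12}$. If $Z_i$ represents $T_i$ and the dial stands at angle $\varphi$, then $\delta_{i1}-\delta_{i2}=2\operatorname{Re}(Z_ie^{-2\mathrm i\varphi})$. If $Z$ represents $T$, a G-step moves the dial to the angle $\frac12\arg Z$.

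The matrix (2.4) that joins $a$ to dial $r$ gives

$$T_i=I_2-\tau\sqrt{\varepsilon_a}\,(y_ad_{ar}^T+d_{ar}y_a^T)+O(\|X\|^2).$$

Hence $Z_i=-\tau\sqrt{\varepsilon_a}\,y_ad_{ar}+O(\|X\|^2)$, the vectors being multiplied as complex numbers. All other $Z_i$ are $O(\|X\|^2)$. Consequently

$$\frac Z{2\tau^2}=\sum_{a\in\mathcal A}\omega_a\cos2(\varphi_a-\varphi)\,e^{2\mathrm i\varphi_a}+O(\zeta\omega).$$

For $|\varphi|\le2\psi$ the cosines exceed $0.8$. The sum then has modulus at least $\omega/2$. Half its argument, say $\bar\varphi$, lies between the smallest and largest $\varphi_a$ and satisfies

$$\sum_{\mathcal A}\omega_a\cos2(\varphi_a-\varphi)\,\sin2(\varphi_a-\bar\varphi)=0 .$$

Since $(\sin u)/u>0.9$ for the arguments that occur, $\bar\varphi$ is a weighted mean of the stated kind. The new angle $\bar\varphi+O(\zeta)$ again lies in $[-2\psi,2\psi]$. The conclusion therefore holds after every further G-step, and at every accumulation point. Rotations between blocks change $\theta_r$ by $O(\|X\|^2)$, which is $O(\zeta)$ because $\omega=O(\|X\|^2)$. This proves the lemma.

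### 3.3 Choice of the parameters

We fix $a$ and omit it as a subscript. Put

$$(\mu,\nu)=(2\gamma,\,1)\ \text{ if }\varepsilon_G>0,\qquad(\mu,\nu)=\Big(0,\frac1{1-2\gamma}\Big)\ \text{ if }\varepsilon_G=0,$$

and $h=\nu\gamma$. For $\varepsilon=0$, and with terms $y_1,y_2$ added to the right side of (3.1), the two steps in $V$ read

$$v_1'=\mu v_1+hv_2+\nu y_1,\qquad v_2'=\mu v_2+hv_1'+\nu y_2 .$$

Write this as $v'=Ev+Fy$. The eigenvalues of $E$ are $\rho$ and $\mu^2/\rho$, where $\rho=\rho(\gamma)>0$ is defined by $\rho=\mu+h\sqrt\rho$. In both cases $\rho(1/3)=1$ and $\rho'(\gamma)>0$. Put

$$v_R=(1,\sqrt\rho)^T,\qquad v_L=(\sqrt\rho,1)^T,\qquad\ell(v)=\frac{(\sqrt\rho-h)v_1+v_2}{2\sqrt\rho-h}.$$

Substitution shows that

$$Ev_R=\rho v_R,\qquad\ell(v_R)=1,\qquad\ell(v')=\rho\,\ell(v)+\frac{\nu\,v_L^Ty}{2\sqrt\rho-h}. \tag{3.3}$$

The denominator is positive, since $h\le\sqrt\rho$. Finally, let $S(u)=\sin^22u/\sin^22\psi$.

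**Lemma 4**: *Fix $\rho=\rho(\gamma_0)\in[0.9,1]$ and the corresponding $v_R,v_L$. Let $\gamma=\gamma_0+O(\varepsilon)$, and let the $\kappa_r$ be bounded, with $\kappa_r^Tv_R=1$. For small $\varepsilon$ there are a norm and a closed cone $\mathcal K$ such that the following holds for all $\theta$ and all nonzero $x\in\mathcal K$.*

*(a) $\|M(\theta)\|\le\rho+O(\varepsilon)$, and $M(\theta)x$ is interior to $\mathcal K$. The map $M(\theta)$ has a simple dominant eigenvalue $\lambda(\theta)=\rho+O(\varepsilon)$, with an eigenvector in $\mathcal K$. The corresponding left eigenvector $\ell_\theta$ can be normalized so that $\ell_\theta(x)=(1+O(\varepsilon))\|x\|$.*

*(b) The $P_r$-component of $M(\theta)x$ has Euclidean length $\varepsilon\|M(\theta)x\|(1+O(\varepsilon))$. Its angle with $d_r$ is $O(\varepsilon)|\theta_r-\theta^a_r|$.*

*(c) With $s=\ell_{\theta^a}$ and a constant $C_\rho>0$,*

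$$\log\frac{s(M(\theta)x)}{s(x)}=\log\lambda(\theta^a)-C_\rho\varepsilon^3\sum_r(\kappa_r^Tv_L)\,S(\theta_r-\theta_r^a)+O(\varepsilon^4). \tag{3.4}$$

**Proof**: Write the $V$-component of $x$ as $v$, and its $P_r$-component as $\varepsilon\xi_r$. The steps in $V$ give

$$v'=(E+O(\varepsilon))v+\varepsilon^2(F+O(\varepsilon))\sum_r\kappa_r\,d_r^T\xi_r , \tag{3.5}$$

independently of $\theta$. For $e\in P_r$, the assignment (3.1) becomes

$$e^T\xi_r\ \leftarrow\ (d_r^Te)\big[\kappa_r^Tv'+\varepsilon d_r^T\xi_r+\varepsilon(d_r^Te)\,e^T\xi_r\big]. \tag{3.6}$$

In the coordinates $(v,\xi)$ we thus have $M(\theta)=M^0+O(\varepsilon)$, where $M^0(v,\xi)=(Ev,\,(d_r\kappa_r^TEv)_r)$. The map $M^0$ is diagonalizable. It has the eigenvector $u=(v_R,(d_r)_r)$ with eigenvalue $\rho$, and its other eigenvalues lie in $[0,0.6\rho]$.

Take the maximum norm with respect to an eigenbasis containing $u$. The coefficient of $u$ in $x$ is $\ell(v)$. Let

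$$\mathcal K=\{x:\ \|x-\ell(v)u\|\le C_1\varepsilon\,\ell(v)\}.$$

For a large constant $C_1$, every $M(\theta)$ maps this cone into the one with $0.9C_1$ in place of $C_1$. Together with perturbation of a simple eigenvalue, this gives (a).

Normalize $\ell(v)=1$, and let $e_1,e_2$ be the columns of $R_\theta$ in $P_r$. By (3.6),

$$\xi_r'=\sum_{j=1}^2(d_r^Te_j)(\rho+O(\varepsilon))\,e_j .$$

The components of the two vectors $(d_r^Te_j)e_j$ perpendicular to $d_r$ are $\pm\frac12\sin2(\theta_r-\theta_r^a)$. This gives (b).

Put $p_j=(d_r^Te_j)^2$, so that $p_1+p_2=1$ and $p_1p_2=\frac14\sin^22(\theta_r-\theta^a_r)$. Up to $O(\varepsilon^2)$, the brackets in (3.6) for $e_1$ and $e_2$ exceed $\kappa_r^Tv'$ by

$$\varepsilon(2p_1+p_2)\ \text{ and }\ \varepsilon(\rho p_1+2p_2)\qquad\text{if }\varepsilon_G>0,$$

$$\varepsilon(2\rho p_1+p_2)\ \text{ and }\ \varepsilon(\rho p_1+2\rho p_2)\qquad\text{if }\varepsilon_G=0.$$

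Therefore

$$d_r^T\xi_r'=(\text{a term independent of }\theta)-\varepsilon C'p_1p_2+O(\varepsilon^2), \tag{3.7}$$

with $C'=3-\rho$ or $C'=3\rho-1$, respectively. In both cases $C'>0$.

Next apply $sM(\theta^a)=\lambda(\theta^a)s$ to a unit vector $(0,\xi)$. Its image has $v'=O(\varepsilon^2)$ and $\xi'=O(\varepsilon)$. The restriction of $s$ to the vectors $(0,\xi)$ therefore has norm $O(\varepsilon^2)$. The same equation, with (3.3) and (3.5), then gives

$$s(0,\xi)=\frac{\varepsilon^2\nu}{\rho(2\sqrt\rho-h)}\sum_r(\kappa_r^Tv_L)\,d_r^T\xi_r+O(\varepsilon^3)|\xi| . \tag{3.8}$$

The difference $M(\theta)x-M(\theta^a)x$ has the form $(0,O(\varepsilon))$. Inserting it into (3.8) and using (3.7) proves (3.4), and with it the lemma.

We choose the trigger first. Apply Lemma 4 with $\rho=1$, $\kappa_{z0}=(1,0)^T$ and a small rational $\varepsilon_z$. Let $2\beta$ be the resulting coefficient $C_\rho\varepsilon_z^3$ in (3.4).

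The eigenvalue $\lambda(\theta^z)$ is a smooth function of $(\gamma,\varepsilon)$ and equals $\rho(\gamma)$ at $\varepsilon=0$. By the implicit function theorem, some $\gamma_z=1/3+O(\varepsilon_z)$ gives $\log\lambda(\theta^z)=\beta/2$. The right side of (3.4) is then $\beta[\frac12-2S(\theta_0-\psi)+O(\varepsilon_z)]$. With $J=[-0.01\psi,\,1.01\psi]$, we obtain

$$\frac1\beta\log\frac{s_z(M_z(\theta)x)}{s_z(x)}\in\begin{cases}(-1.6,\ 0.6)&\text{if }\theta_0\in J,\\(-1.6,\ -1.4)&\text{if }|\theta_0|\le\psi/100,\\(0.4,\ 0.6)&\text{if }|\theta_0-\psi|\le\psi/100.\end{cases} \tag{3.9}$$

These bounds hold with a margin, so we may take $\gamma_z$ rational. We also take $\varepsilon_z$ so small that $\beta<0.05$ and that the factor $O(\varepsilon_z)$ in the angle bound of Lemma 4(b) is below $10^{-3}$.

For the runners, fix a rational $\rho<1$ with $|\log\rho+\beta|<\beta/100$. They all receive the same rational $\varepsilon_a=\varepsilon$, sufficiently small in terms of everything chosen so far. Put $\eta=\log(1+\varepsilon^3)$.

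**Lemma 5**: *For each $b\in H$ there are algebraic $\gamma_b$ and $\kappa_{br}$ satisfying the hypotheses of Lemma 4 such that*

$$\log\lambda_b(\theta^a)=\log\rho-\eta U_{ba}\qquad(a\in H), \tag{3.10}$$

*and, for all $\theta$ and all nonzero $x\in\mathcal K_b$,*

$$\log\frac{s_b(M_b(\theta)x)}{s_b(x)}=\log\rho-\eta\Big[\sum_{r\in H}U_{br}S(\theta_r)+O(\varepsilon)\Big]. \tag{3.11}$$

**Proof**: As $\rho\ne1$, the vectors $v_R,v_L$ are independent. We can therefore prescribe $W_r=C_\rho\kappa_{br}^Tv_L$ while keeping $\kappa_{br}^Tv_R=1$. Put $W_b=W_0=0$, and let the other $W_r$ range over the cube $|W_r-U_{br}|\le1$.

The implicit function theorem gives $\gamma_b=\gamma_0+O(\varepsilon)$, continuous in $W$, with $\lambda_b(\theta^b)=\rho$. Applying (3.4) to the dominant eigenvector of $M_b(\theta^a)$ yields

$$\eta^{-1}\log(\rho/\lambda_b(\theta^a))=W_a+O(\varepsilon)\qquad(a\ne b),$$

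with a remainder continuous in $W$. By Brouwer's theorem there is a $W$, with $W_a=U_{ba}+O(\varepsilon)$, for which each left side equals $U_{ba}$. This proves (3.10), and (3.11) follows from (3.4).

The prescribed eigenvalues $\rho(1+\varepsilon^3)^{-U_{ba}}$ are rational. Near the solution just found, all the equations imposed are thus polynomial equations in $\gamma_b,\kappa_{br}$ with algebraic coefficients. Algebraic solutions of such a system are dense among its real solutions (Tarski 1951). This proves the lemma.

The matrices $A_i$ are now fixed.

## 4. PROOF OF THE THEOREM

### 4.1 Regular sweeps

Write $s_a(f)$ for $s_a(x_a)$ after $f$ sweeps. The *lag* of a runner $b$ is

$$g_b(f)=\eta^{-1}\log\Big(\max_{a\in H}s_a(f)\big/s_b(f)\Big),$$

and $b$ *leads* if its lag is zero.

Let $\chi_f=\chi e^{-\beta f}$, where $\chi>0$ is chosen last and sufficiently small. Let $\Omega\ge1$ be a constant to be fixed in Section 4.3. Call time $f$ *regular* if

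(i) all $\theta_r\in J$, all $x_a\in\mathcal K_a$, and the rest of $X$ has norm at most $\chi_f$;

(ii) $\chi_f^{1.1}\le s_a\le\chi_f^{0.9}$ for $a\in H$, and $s_z\ge\chi_f^{1.6}$;

(iii) $s_z\le\Omega\max_{a\in H}s_a$.

At a regular time, the errors in Lemma 2 are $O(\chi_f^{1.8})$, hence $O(\chi_f^{0.2})$ relative to each $x_a$. By Lemma 4(a) the cones are preserved. The bounds (3.9) and (3.11) hold for the actual sweep. In particular (ii) is preserved, and the lags change by $O(1)$.

Lemma 3 applies with $\mathcal A$ the set of all attached indices and $\zeta=O(\chi_f^{0.5})$. By Lemma 4(b), whenever $f-1$ is regular,

$$\theta_r(f)=\sum_a\pi_{ar}\varphi_{ar}+O(\chi_f^{0.5}),\qquad|\varphi_{ar}-\theta_r^a|\le O(\varepsilon_a)\,|\theta_r(f-1)-\theta_r^a| . \tag{4.1}$$

Here $\pi_{ar}$ is within a factor 3 of the share of $\varepsilon_a^3s_a(f)^2$ among the indices attached to $r$. It follows that $\theta_r(f)\in J$. Thus, after a regular time, only (iii) can fail.

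Fix an integer $G$ so large that the runners with lag at least $G$ have total weight at most $\varepsilon$ in (4.1). Two rules hold when $f-1$ and $f$ are regular.

*Rule 1*: *If all runners except $a$ have lag at least $G$, then $\theta_r=\theta_r^a+O(\varepsilon)$ for $r\in H$, and the next sweep changes each $g_b-g_a$ by $U_{ba}+O(\varepsilon)$.*

This is immediate from (4.1) and (3.11).

*Rule 2*: *If $a\to b$ and all other runners have lag at least $G$, then the next sweep lowers $g_b-g_a$ by at least $1/200$.*

Indeed, $\theta_r=O(\varepsilon)$ for $r\in H\setminus\{a,b\}$. Whichever of $a,b$ leads has weight at least $1/9$ on its own dial, so that $\max(\theta_a,\theta_b)\ge\psi/10$. By (3.11) the change is

$$U_{ba}S(\theta_a)-U_{ab}S(\theta_b)+O(\varepsilon)\le-S(\psi/10)+O(\varepsilon)\le-1/200 .$$

We shall start with time 0 regular, $|\theta_0|\le\psi/100$ and $s_z\le\chi^{1.4}$. Let $f_*\le\infty$ be the first time at which a halting runner has lag less than $G$. Induction with (3.9) and (4.1) gives

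$$|\theta_0(f)|\le\psi/100\quad(f<f_*),\qquad s_z(f)\le\chi_f^{1.4}\quad(f\le f_*). \tag{4.2}$$

In this induction the trigger has weight $O(\chi_f^{0.6})$ in (4.1), and (iii) holds. All times up to $f_*$ are therefore regular.

### 4.2 Simulation of the program

The next lemma shows that the error incurred under one leader is bounded, however long that leader stays ahead.

**Lemma 6**: *There is a constant $m_0$ with the following property. Let $a^-\to a\to b$, and let $a$ lead at a time $f_0$ with $1\le f_0<f_*$. Put*

$$L=g_b(f_0),\qquad\bar g_c(l)=g_c(f_0)+lU_{ca}.$$

*Suppose that, for some $m\ge m_0$, we have $L\le20Km$, $\bar g_c(0)\ge m$ for $c\ne a,a^-$, and $\bar g_c(L)\ge m$ for $c\ne a,b$.*

*Then there is a time $f_1=f_0+L+O(1)$ at which every lag is $\bar g_c(L)+O(1)$. If $b$ is halting, $f_1=f_*$. Otherwise $f_1<f_*$ and $b$ leads at $f_1$. At time $f_0+\lfloor L/2\rfloor$, Rule 1 applies to $a$.*

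**Proof**: Since $U_{a^-a}\ge1$, we have $b\ne a^-$, so $L\ge m$. Let $\tilde g_c(l)$ be the value of $g_c-g_a$ at time $f_0+l$. Let $l_1$ be the first $l$ for which

$$\max_c|\tilde g_c(l)-\bar g_c(l)|>\frac m{100K},\qquad\text{or}\quad\tilde g_b(l)\le0,\qquad\text{or}\quad f_0+l=f_* . \tag{4.3}$$

Then $l_1\le L+m/(100K)+1$. For $l<l_1$, the linearity of $\bar g$ and the bound $|U_{ca}|\le4K$ give $\tilde g_c(l)\ge m/3$ for every $c\neq a$, with two possible exceptions: $c=a^-$ when $l<L/2$, and $c=b$ when $l>L/2$.

Rule 2 therefore applies to $a^-\to a$ in the first half and to $a\to b$ in the second. In the respective halves it gives

$$\tilde g_{a^-}(l)\ge l/200,\qquad\tilde g_b(l)\ge(l_1-1-l)/200 .$$

Hence $a$ leads for $l<l_1$, and

$$\sum_{l<l_1}\sum_{c\ne a}e^{-2\eta\tilde g_c(l)}=O(1)+O(me^{-2\eta m/3})=O(1). \tag{4.4}$$

Put $\Delta(l)=\max_r|\theta_r(f_0+l)-\theta_r^a|$. By (4.1) and (4.2),

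$$\Delta(l)\le\tfrac12\Delta(l-1)+O\Big(\sum_{c\ne a}e^{-2\eta\tilde g_c(l)}+\chi_{f_0+l}^{0.5}\Big).$$

With (4.4), this gives $\sum_{l<l_1}\Delta(l)=O(1)$.

Now measure $x_c$ by the dominant left eigenvector of $M_c(\theta^a)$, which is within a constant factor of $s_c$ on $\mathcal K_c$. By (3.10), one sweep changes the logarithm of this measure by

$$\log\rho-\eta U_{ca}+O\big(\Delta(l)+\chi_{f_0+l}^{0.2}\big).$$

Summation gives $\tilde g_c(l)=\bar g_c(l)+O(1)$ for all $l\le l_1$. For large $m_0$ this excludes the first alternative in (4.3).

Put $f_1=f_0+l_1$. The runners $a$ and $a^-$ are not halting, since a halting leader assigns no negative rate. At $f_1$, the only halting runner that can have lag less than $G$ is thus $b$. Either remaining alternative gives $l_1=L+O(1)$, and the lemma follows.

Suppose that the program is in state $q$ with counters $n_1,n_2$. We say that a *round* begins if, for some $i$ and some large $Y_3$:

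- $(i,1,q)$ leads, and $D_{i-1}$ has lag $O(1)$;
- $D_i,D_{i+1},D_{i+2}$ have lags $Y_1,Y_2,Y_3$, where

$$|Y_j/Y_3-(1+4^{-n_j})|\le0.01\qquad(j=1,2); \tag{4.5}$$

- all other control runners have lags between $Y_3/(4K)$ and $Y_3/100$.

We claim that the leaders are then, in order,

$$(i,1,q),\ D_i,\ (i+1,2,q),\ D_{i+1},\ (i+2,3,q),\ D_{i+2},\ (i+3,1,q'), \tag{4.6}$$

where $q'$ is the next state of the program. If $q'$ is halting, the last change of leader is replaced by the arrival of $f_*$. We first follow the rates $U$ exactly, ignoring terms $O(1)$.

The three control runners lead for the times $Y_1,Y_2,Y_3$. The first adds $Y_1$ to the lag of $(i+1,2,q)$ and $6Y_1$ to the other lags in layer $i+1$. Under $D_i$ this layer advances uniformly, so $(i+1,2,q)$ is the first to arrive. The runner $(i+2,3,q)$ is selected in the same way.

In layer $i+3$, the round adds $3Y_3$ to the lag of $(i+3,1,q^0)$, $2Y_{j(q)}$ to that of $(i+3,1,q^1)$, and $6Y_3$ to the others. By (4.5), $2Y_{j(q)}\ge3.98Y_3$ if the tested counter is zero, and $2Y_{j(q)}\le2.52Y_3$ otherwise. The correct successor therefore arrives first, by a margin of at least $0.47Y_3$.

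Each of the six phases lasts between $0.99Y_3$ and $3.01Y_3$. The lags of $D_{i+3},D_i,D_{i+1}$ at the end are

$$Y_j'=K_jY_j+(K-K_j)Y_3\quad(j=1,2),\qquad Y_3'=KY_3 . \tag{4.7}$$

At the end of each phase, all lags except those of the old and new leaders are at least $Y_3/(4K)$. At the end of the round, all control runners except the new leader have lags between $0.4Y_3$ and $14Y_3$. This lies well inside $[Y_3'/(4K),\,Y_3'/100]=[0.25Y_3,\,20Y_3]$.

For large $Y_3$, Lemma 6 can therefore be applied six times with $m=Y_3/(5K)$. It proves (4.6) for the actual iteration, and shows that (4.7) holds up to $O(1)$.

It remains to preserve (4.5). By (4.7),

$$Y_3'=KY_3+O(1),\qquad Y_j'-Y_3'=4^{-\iota_j}K\,(Y_j-Y_3)+O(1). \tag{4.8}$$

Start with $Y_3=Y$, $Y_1=(1+4^{-n})Y$ and $Y_2=2Y$, up to $O(1)$. Without the error terms, the quantities $Y_3$ and $Y_j-Y_3$ after $t$ rounds would be $K^tY$ and $4^{-n_j}K^tY$, with $n_j$ the current counter values. Each is at least $(K/4)^t4^{-n}Y$. Dividing (4.8) by these values and summing a geometric series shows that the relative errors remain $O(4^n/Y)$. Thus (4.5) holds in every round if $Y=C_24^n$ with a large integer $C_2$.

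We can now define $B_n$. Prescribe lag 0 for $(0,1,q_0)$, the above $Y_1,Y_2,Y_3$ for $D_0,D_1,D_2$, and $Y/200$ for the other control runners. Give $D_3$ a constant lag exceeding the possible change in one sweep. Take each $x_a$ on the axis $u$ of its cone, with

$$s_a=\chi e^{-\eta g_a}\quad(a\in H),\qquad s_z=\chi^{1.5}.$$

Let $\theta$ and the rest of $X$ be zero. Put $\chi=2^{-C_3Y}$, with a large integer $C_3$.

For every orthogonal $B^{(0)}$ within $\chi^2$ of $\exp(X)$, time 0 is regular, (4.2) holds at time 0, and a round begins at time 1. Rational matrices are dense in the rotation group, by the Cayley transform. A search therefore finds a rational orthogonal $B_n$ within $\chi^2/2$ of $\exp(X)$. All constants are independent of $n$, so $B_n$ is computable from $n$.

If the program does not halt, there are infinitely many rounds and $f_*=\infty$. Then $X\to0$, so $\Phi_\infty=\Phi(I_p)$. By Lemma 6 and Rule 1, the dial of $D_0$ stands infinitely often at $O(\varepsilon)$ and infinitely often at $\psi+O(\varepsilon)$. Since $0<\psi<\pi/4$, no reordering or change of signs makes $B^{(f)}$ converge. This proves (a).

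### 4.3 The halting case

Suppose now that the program halts after $N$ steps. Then $N\le f_*<\infty$. At $f_*$ there are runners $a\to b$ such that $b$ is halting, $g_b<G$, and all other runners have lag at least $m_0/2$.

For small $\chi$ and large $m_0$, the next $400G$ times are regular, and these other lags stay above $G$. By Rule 2, at the end of this period $b$ leads every other runner by at least $G$. Since $U_{cb}=1$ for $c\ne b$, Rule 1 preserves this lead up to and including the first time that is not regular.

Both $b$ and $z$ have target $\psi$ on dial 0. Hence $|\theta_0-\psi|\le\psi/100$ by (4.1), and $s_z$ grows geometrically by (3.9). Condition (iii) must therefore fail. When it first does, $s_z=O(\chi^{0.9})$, and

$$x_z\in\mathcal K_z,\quad|\theta_0-\psi|\le\frac\psi{100},\quad\|x_a\|\le\frac{2s_z}\Omega\ \ (a\in H),\quad\|\text{rest of }X\|\le s_z . \tag{4.9}$$

We show that a sweep preserves (4.9) as long as $s_z$ is at most a small constant $\chi_*$. Under (4.9) we have $\|X\|=O(s_z)$, uniformly in $\Omega$, so the errors in Lemma 2 are $O(s_z^2)$. Thus $x_z$ stays in its cone, the rest of $X$ becomes $O(s_z^2)$, and $s_z$ is multiplied by a factor between $e^{0.4\beta}$ and 2.

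For $a\in H$ we have $\|M_a(\theta)\|\le1$, whatever the positions of the dials. The bound on $\|x_a\|$ is therefore preserved if $\chi_*\Omega$ is small. Finally, Lemma 3 applies to dial 0 with $\mathcal A=\{z\}$ and $\zeta=O(\Omega^{-2}+s_z)$. This preserves the bound on $\theta_0$ if we choose first $\Omega$ large and then $\chi_*$ small. Neither choice depends on $n$ or $\chi$.

It follows that $\chi_*/2\le s_z\le\chi_*$ at some time. The next sweep changes $x_z$ by at least a constant times $\chi_*$. By the proof of Lemma 2, some pair in row $z$ is then rotated through at least a constant times $\chi_*$. By (2.2), the first G-step on this pair accounts for at least a quarter of that angle, up to $O(\chi_*^2)$.

Lemma 1 and (3.2) show that this step lowers $\log\Phi$ by at least $2c_0$, where $c_0>0$ is independent of $n$ and $\chi$. Since $\Phi\ge1$, it also lowers $\Phi$ by at least $2c_0$.

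For $f\le f_*$ we have $\|X\|=O(\chi^{0.9})$. Taking $C_3$ large gives $|\Phi(B^{(f)})-\Phi(I_p)|<c_0/2$ at these times. As $\Phi$ never increases, (b) follows.

### 4.4 The least squares criterion

Take $\tau=\sigma$ and the parameters for $\varepsilon_G=0$. In (1.2), replace the coefficients by $\delta_{i1}-\delta_{i2}$. The proofs of Lemmas 2 and 3 then give the same formulas.

In the notation of Lemma 3, a minimizing Jacobi rotation maximizes $\sum_i(\operatorname{Re}Z_ie^{-2\mathrm i\varphi})^2$. This is a positive semidefinite quadratic form in the unit vector $e^{2\mathrm i\varphi}$, and the modified G-step is the power method for that form. Its limit is the Jacobi rotation whenever the initial value of the form exceeds half the trace.

For a pair between blocks, the initial value is $\sigma^2/2+O(\|X\|)$. By (2.2), the remainder of the trace is at most $3\sigma^2/8+O(\|X\|)$. In the setting of Lemma 3, the initial value is at least $0.64-O(\zeta)$ times the trace. Both lemmas therefore hold for the Jacobi method, and so does the description of the iterates in Sections 4.1 to 4.3.

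The least squares criterion is also constant on the matrices $R_\theta$. For a pair between blocks, the eigenvalues of the quadratic form differ by at least $\sigma^2/9$. A Jacobi rotation through $\alpha$ thus lowers the criterion by at least a constant times $\sin^22\alpha$. This replaces Lemma 1 and completes the proof of the theorem.

## 5. REMARKS

1. For matrices with algebraic entries, the global minimum of (1.1) can be computed exactly (Tarski 1951). Predicting the value reached by the FG-algorithm is thus harder than solving the minimization problem for which it was designed.

2. The stopping rule of Flury and Gautschi ends the iteration when a sweep lowers $\Phi$ by less than $\varepsilon_F>0$. It always terminates. From $B_n$ with $n$ large it stops after one sweep, whether or not a decrease of $c_0$ is still to come. By the corollary, no computable rule that always terminates can guarantee a value within $c_0/2$ of $\Phi_\infty$.

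3. Flury and Gautschi (1984, Sections 4 and 5) associate difficulties mainly with badly conditioned matrices. No bound $d_0>1$ on the condition numbers excludes the behavior found here. Carrying the inner iteration to its limit does not exclude it either.

4. The matrices are special. At $R_\theta$ the two columns of a dial have equal variances in every group, and (3.10) is an exact condition. The neighborhoods of the $B_n$ are open but very small. We make no claim about typical data or about floating-point arithmetic.

5. We have not tried to make $p$ or $k$ small; $k$ is of order $p^2$. The construction uses separate matrices to keep the runners from interacting in first order. We do not know whether the theorem holds with $k=2$.
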